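# Curvature and Density Error in Continuous-Treatment Policy Evaluation with Repeated Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value of a deterministic policy when the treatment ranges over a $d$-dimensional cube and each of $k$ contexts is observed $T\ge10(d+1)$ times, so that $n=kT$. An outcome reference leaves a bounded residual of curvature at most $r\le1$. With a negligible product error, the known minimax mean-squared error is $\mathfrak R=n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}$. We determine when that condition can be dropped. If the treatment densities are known only up to fixed factors, then $\mathfrak R$ is attainable exactly when $k\mathfrak R=O(1)$. Beyond this threshold, for $Q=kr^2T^{-4/d}\ge1$, the minimax risk is

$$
r^2T^{-4/d}e^{-2\Lambda},\qquad \Lambda=\min\Big\{\gamma T,\ \sqrt{(8\gamma/d)\log Q}\Big\},
$$

up to a power of $1+\Lambda$. The constant $\gamma$ is an explicit function of the density bounds. If a density reference has uniform relative error $\delta\le1/2$, then $\mathfrak R$ is attainable exactly when $\delta rT^{-2/d}=O(\sqrt{\mathfrak R})$. We also obtain the rate, up to constants, over a range of larger $\delta$.

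## 1 Introduction

Suppose that a deterministic policy $\theta$ is evaluated from logged data with a continuous treatment. No logged treatment equals $\theta(X)$. The value must be inferred from nearby treatments, and the density needed to reweight them is usually unknown.

Namkoong, Scheinfeld, Xu and Zheng (2026), hereafter NSXZ, start from references $\bar m$ and $\bar f$ for the outcome regression $m_P$ and the treatment density $f_P$. They split the bias of a doubly robust estimator into two parts. One is controlled by a bound $r$ on the treatment Hessian of $(\bar m-m_P)f_P/\bar f$. The other is the product error, the mean of $(\bar m-m_P)(1-f_P/\bar f)$ at the policy action. When the product error is negligible, their mean-squared error is of order

$$
\mathfrak R=n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}. \tag{1.1}
$$

They prove that this is minimax in models with a known density.

We ask how far the condition on the product error can be relaxed when contexts recur. Recurrence is common in pricing, and the pricing study of NSXZ generates up to 200,000 observations from 773 base records. We allow $k$ contexts, each with $T$ observations, its own unknown treatment density, and its own regression residual.

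The nearest logged treatment in a context lies at distance about $T^{-1/d}$ from the policy action. Interpolation within that context therefore leaves an error of order $rT^{-2/d}$. The relevant parameter compares the square of this error with $1/k$:

$$
Q=kr^2T^{-4/d}. \tag{1.2}
$$

When $Q$ is large, a few contexts happen to contain tight clusters of observations near the policy action. These clusters reveal the regression at finer scales, but they occur more often where the unknown density is high. The minimax risk is determined by how well this selection effect can be undone.

### 1.1 Contributions

The results hold in the model of Section 2.1, with $r\le1$ and $T\ge10(d+1)$.

(i) *A threshold for a fixed density error.* Suppose that $f_P/\bar f$ is only known to lie in a fixed interval around one. The product error can then be of order one. Nevertheless, (1.1) is attainable if and only if $k\mathfrak R=O(1)$.

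(ii) *The risk beyond the threshold.* The optimal root-mean-squared error improves on $rT^{-2/d}$ by a factor that is stretched exponential in $\log Q$, until it reaches a floor exponential in $T$. We identify the constant in both exponents. The upper and lower bounds differ by a power of the exponent, and hence by at most a polylogarithmic factor.

(iii) *A replacement for the product condition.* Suppose $|f_P/\bar f-1|\le\delta\le1/2$. The product error can be of order $\delta$, so the condition in NSXZ requires $\delta=O(\sqrt{\mathfrak R})$. The necessary and sufficient condition is $\delta rT^{-2/d}=O(\sqrt{\mathfrak R})$. We also determine the first regime in which (1.1) fails.

### 1.2 Related work

For several standard causal functionals with nonatomic covariates, Jin and Syrgkanis (2025) show that a product error is unavoidable given only nuisance error bounds. Bonvini and Kennedy (2026) reduce this error for continuous treatments by exploiting smoothness in the covariates. Here no smoothness links the contexts.

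The closest model is that of Zeng et al. (2024), which has a binary treatment and $k$ discrete contexts with arbitrary frequencies. They prove the lower bound $n^{-1}+\{k/(n\log n)\}^2$, and Tan and Syrgkanis (2026) report a matching estimator. Our contexts are equally frequent. The difficulty instead comes from the many treatment scales within each context.

Our problem can also be read as estimating the mean of $k$ curves. Cai and Yuan (2011) treat common designs and designs independent of the curves, whereas our design density may depend on the curve. For panels with discrete regressors, Chernozhukov et al. (2013) obtain bounds that shrink exponentially in $T$. Davezies et al. (2021) use Chebyshev approximation to bound effects in logit panels.

Several of our tools are established. Polynomial approximation and moment matching follow Lepski et al. (1999) and Wu and Yang (2019). Higher-order U-statistics and priors with correlated signs follow Robins et al. (2008, 2009), and Kennedy et al. (2024) use such priors at two scales. For rough random designs, Aronow and Lopatto (2026) bracket the risk of variance estimation within a stretched-exponential factor. Hou and Li (2026) use local contrasts that cancel polynomials without estimating the design density. The contributions here are the two thresholds, the rates beyond them, and a multiscale estimator whose exponent matches the lower bound.

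**Organization.** Section 2 defines the model and estimator. Section 3 states the risk bounds. Section 4 covers independent sampling and a pricing example. The proofs are in Appendix A.

## 2 Setup and estimator

### 2.1 Repeated contexts

The contexts are $x=1,\dots,k$. In each we observe $T$ independent copies of $(A,Y)$, independently across contexts. Put $n=kT$ and $B_h=[-h,h]^d$. The displacement $U=A-\theta(x)$ takes values in $B_1$. The target is

$$
V_P=\frac1k\sum_{x=1}^k m_P\{\theta(x),x\},
$$

which is the policy value under consistency and unconfoundedness.

The references are known functions. In displacement coordinates, the density reference $\bar f_x$ is a probability density on $B_1$ with $0<f_-\le\bar f_x\le f_+<\infty$. It may simply be uniform. Write

$$
\widetilde Y=Y-\bar m(A,x),\qquad u_x(v)=\mathbb E(\widetilde Y\mid U=v,X=x),
$$

and let $w_x\bar f_x$ be the density of $U$ in context $x$.

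**Assumption 2.1 (Moments, density error and curvature).** For given $r\in[0,1]$ and $0<\underline w\le1\le\overline w<\infty$:

(a) $\mathbb E(\widetilde Y^2\mid U,X=x)\le1$ for every $x$.

(b) Each $w_x$ is measurable, with $\underline w\le w_x\le\overline w$.

(c) Each $u_x$ belongs to $C^2(B_1)$, and

$$
\sup_{v\in B_1}\frac1k\sum_{x=1}^k\|\nabla^2u_x(v)\|_{\rm op}\le r.
$$

Part (c) uses the averaged Hessian seminorm of NSXZ. We apply it to $u_x$ rather than $u_xw_x$, so that it places no smoothness condition on the density. Our lower bounds use only laws in which both functions have Hessian norm at most $r$ in every context.

Define

$$
\mathfrak M=\inf_{\widetilde V}\sup_P\mathbb E_P(\widetilde V-V_P)^2,
$$

where $P$ ranges over the laws satisfying Assumption 2.1. Estimators may use the references and all parameters of the class. When $\underline w<1<\overline w$, set

$$
\gamma=\operatorname{arcosh}\frac{\overline w+\underline w}{\overline w-\underline w}. \tag{2.1}
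$$

Unless stated otherwise, constants $c,C>0$ depend only on $d,f_-,f_+,\underline w,\overline w$.

### 2.2 The multiscale correction

Fix a context and omit $x$. Let $\mathcal A_h$ denote the Lebesgue average over $B_h$. Put $\phi(v)=(1,\sqrt3\,v^\top)^\top$ and $\phi_h(v)=\phi(v/h)$. The weighted affine fit at scale $h$ is

$$
L_h(v)=\phi_h(v)^\top G_h^{-1}b_h,\qquad G_h=\mathcal A_h(\phi_h\phi_h^\top w),\qquad b_h=\mathcal A_h(\phi_huw).
$$

The spectrum of $G_h$ lies in $[\underline w,\overline w]$. The pair $(G_h,b_h)$ is the mean of the observable quantity

$$
Z_h=\frac{\mathbf 1\{U\in B_h\}}{|B_h|\bar f(U)}\big(\phi_h(U)\phi_h(U)^\top,\ \phi_h(U)\widetilde Y\big),
\qquad \mathbb E\|Z_h\|^2\le Ch^{-d}. \tag{2.2}
$$

Let $h_\ell=2^{-\ell}$ for $0\le\ell\le J$. We decompose $L_{h_J}$ into $L_1$ and the successive differences $L_{h_\ell}-L_{h_{\ell-1}}$. Lemma A.1 provides polynomials $S_j$ of degree at most $j$ that approximate the reciprocal of a determinant.

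For $\ell\ge1$, put $M_\ell=\operatorname{diag}(G_{h_\ell},G_{h_{\ell-1}})$ and

$$
F_\ell(v)=S_{j_\ell}(M_\ell)\det(M_\ell)\{L_{h_\ell}(v)-L_{h_{\ell-1}}(v)\}. \tag{2.3}
$$

By Cramer's rule, this is a polynomial of degree at most $j_\ell+2(d+1)$ in the moments (2.2). It vanishes when $u$ is affine, whatever the density.

For the coarsest scale, reserve three blocks of $d+1$ observations. Choose the block whose matrix with rows $\phi(U_t)^\top$ has the largest least singular value. Let $\phi^\top\widehat\beta$ interpolate $\widetilde Y$ on that block. Put $M_0=G_1$ and

$$
F_0(v)=\phi(v)^\top\big\{\widehat\beta+S_{j_0}(M_0)\operatorname{adj}(M_0)(b_1-M_0\widehat\beta)\big\}. \tag{2.4}
$$

Given $\widehat\beta$, estimate each polynomial $F_\ell(v)$ by its unbiased U-statistic $\widehat F_\ell(v)$, computed from the other $T-3(d+1)$ observations. Then $\widehat L=\sum_{\ell=0}^J\widehat F_\ell$ is a random affine function. The value estimator is

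$$
\widehat V=\frac1k\sum_{x=1}^k\big[\bar m\{\theta(x),x\}+\widehat L_x(0)\big]. \tag{2.5}
$$

The degrees depend on one parameter $D\ge0$. With $\lambda_\ell=Th_\ell^d$, take

$$
j_\ell=\Big\lceil\gamma^{-1}\Big(D+\tfrac2d\log\lambda_\ell+\log(1\vee\lambda_\ell)\Big)_+\Big\rceil\wedge\{T-5(d+1)\}. \tag{2.6}
$$

The cap ensures that the U-statistics exist.

## 3 Theory

### 3.1 Bias and variance

**Proposition 3.1 (Multiscale fit).** *Suppose Assumption 2.1 holds with $\underline w<1<\overline w$. Let $T\ge5(d+1)$ and $0\le D\le\gamma T$. Let $h=h_J$ satisfy $Th^d\ge2^{-d}e^{-dD/2}$. Then, for all $v\in B_h$,*

$$
\frac1k\sum_x|\mathbb E\widehat L_x(v)-u_x(v)|\le Cr\{h^2+T^{-2/d}(1+D)^Ce^{-D}\}, \tag{3.1}
$$

$$
\max_x\operatorname{Var}\widehat L_x(v)\le\exp\Big\{\frac{dD^2}{8\gamma}+C(1+D)\log(2+D)\Big\}. \tag{3.2}
$$

*If $D=0$, then also $\operatorname{Var}\widehat L_x(v)\le C/(Th^d)$ and $\mathbb E\widehat L_x(v)^2\le C$ for every $x$.*

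The exponent in (3.2) comes from an intermediate scale. At a level with $\lambda_\ell=e^{-t}$, the required degree is about $(D-2t/d)/\gamma$. Each additional degree multiplies the variance by roughly $e^t$. The product of $t$ and the degree is largest at $t=dD/4$, where it equals $dD^2/(8\gamma)$.

### 3.2 Minimax bounds for a fixed density error

**Theorem 3.2 (Fixed density bounds).** *Fix $0<\underline w<1<\overline w<\infty$. The following hold for all $k\ge1$, $T\ge10(d+1)$ and $r\in[0,1]$.*

(a) *If $Q\le1$, then $c\,\mathfrak R\le\mathfrak M\le C\,\mathfrak R$.*

(b) *If $Q\ge1$, put $\Lambda=\min\{\gamma T,\sqrt{(8\gamma/d)\log Q}\}$. Then*

$$
c\,r^2T^{-4/d}e^{-2\Lambda}\ \le\ \mathfrak M\ \le\ C(1+\Lambda)^C\,r^2T^{-4/d}e^{-2\Lambda}. \tag{3.3}
$$

*Both upper bounds are attained by (2.5).*

**Corollary 3.3 (Threshold in the number of contexts).** *Along any sequence $(k,T,r)$ covered by Theorem 3.2, $\mathfrak M=O(\mathfrak R)$ if and only if $k\mathfrak R=O(1)$.*

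For fixed $T$ and $r>0$, letting $k\to\infty$ in (3.3) leaves a risk of $r^2e^{-2\gamma T}$, up to powers of $T$. The proof exhibits two populations of contexts with different policy values and exactly the same distribution of $T$ observations.

### 3.3 Minimax bounds for an accurate density reference

We now allow the density error to shrink with the sample size.

**Theorem 3.4 (Relative density error $\delta$).** *Let $\underline w=1-\delta$ and $\overline w=1+\delta$, where $0\le\delta\le1/2$. Put $\xi=\delta Q^{2/(d+4)}$. For all $k\ge1$, $T\ge10(d+1)$ and $r\in[0,1]$,*

$$
c(1\vee\xi)^{d/(d+2)}\le\frac{\mathfrak M}{\mathfrak R}\le C\big\{(1\vee\xi)^{d/(d+2)}+\delta^2\xi^2\big\}, \tag{3.4}
$$

*with constants depending only on $d,f_-,f_+$. In particular:*

(a) *Along any sequence, $\mathfrak M=O(\mathfrak R)$ if and only if $\delta rT^{-2/d}=O(\sqrt{\mathfrak R})$.*

(b) *If $Q\ge1$ and $Q^{-2/(d+4)}\le\delta\le Q^{-2/(3d+8)}$, then*

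$$
\mathfrak M\asymp(r^2\delta)^{d/(d+2)}(nT)^{-2/(d+2)}.
$$

In part (a), the interpolation error $rT^{-2/d}$ replaces the size of the regression error in the product condition. The lower bound applies to every estimator, including those that refit both references by cross-fitting.

## 4 Independent sampling and pricing interpretation

The balanced design is not needed once contexts recur often enough.

**Corollary 4.1 (Independent sampling).** *Suppose instead that we observe $n$ independent copies of $(X,A,Y)$, with $X$ uniform on $\{1,\dots,k\}$. If $n$ is sufficiently large and $n/k\ge32\log n$, then Theorems 3.2 and 3.4 hold with $T=n/k$.*

Consider a scalar price, $r=1$, and $k\asymp n^s$ market segments, where $0<s<1$. Suppose that the price densities are known only up to fixed factors. For $s\le4/5$, the minimax risk is of order $n^{-4/5}$, as it would be if the densities were known. For $s>4/5$, it is

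$$
n^{-4(1-s)}\exp\Big\{-\sqrt{32\gamma(5s-4)\log n}\Big\}
$$

up to a power of $\log n$. In this second range, restoring the rate $n^{-4/5}$ requires density references with relative error $O(n^{-2(5s-4)/5})$, and that accuracy suffices.

## 5 Conclusion

With repeated contexts, the curvature-indexed rate (1.1) survives density errors far larger than a negligible product error would allow. Corollary 3.3 and Theorem 3.4(a) give the exact limits. Past the first limit, the density bounds enter the exponent of the risk through $\gamma$.

Two gaps remain. We have not determined the power of $1+\Lambda$ in (3.3). The bounds in (3.4) also need not match when $\delta\to0$ more slowly than $Q^{-2/(3d+8)}$. In addition, our estimators use the parameters of the class, and we do not address adaptation to them.

## A Proofs and supporting calculations

Assumption 2.1(a) gives $|u_x|\le1$. The average of $\bar m\{\theta(x),x\}$ is known, so we take the target to be $k^{-1}\sum_xu_x(0)$.

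Define $h_*=(nr^2)^{-1/(d+4)}$, with $h_*=\infty$ if $r=0$. Direct calculation gives

$$
h_*=T^{-1/d}Q^{-1/(d+4)},\qquad k\mathfrak R=T^{-1}\vee Q^{d/(d+4)}. \tag{A.1}
$$

If $nr^2\ge1$, and in particular if $Q\ge1$, then

$$
\mathfrak R=r^2h_*^4=(nh_*^d)^{-1}=r^2T^{-4/d}Q^{-4/(d+4)}. \tag{A.2}
$$

Let $e_x(v)=u_x(v)-u_x(0)-\nabla u_x(0)^\top v$ and $\epsilon_x(h)=\mathcal A_h|e_x|$. The integral form of Taylor's theorem and Assumption 2.1(c) give

$$
\frac1k\sum_x|e_x(v)|\le\frac r2\|v\|_2^2,\qquad \frac1k\sum_x\epsilon_x(h)\le Crh^2. \tag{A.3}
$$

### A.1 Three auxiliary lemmas

**Lemma A.1 (Reciprocal determinant).** *Fix $q\le2(d+1)$. For every $j\ge0$ there is a polynomial $S_j$, of degree at most $j$ in the entries of a $q\times q$ matrix, with the following property. If $M$ is real symmetric with spectrum in $[\underline w,\overline w]$, then*

$$
|1-S_j(M)\det M|\le C(j+1)^{2q}e^{-\gamma j},\qquad \sup_{\|M'-M\|\le c}|S_j(M')|\le C.
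$$

*The supremum is over complex matrices, and the constants do not depend on $j$.*

*Proof.* Put $W=\{(\overline w+\underline w)I-2M\}/(\overline w-\underline w)$, and expand

$$
\frac1{\det\{(1+z^2)I-2zW\}}=\sum_{i\ge0}c_i(W)z^i.
$$

Each $c_i$ is a polynomial of degree at most $i$. At $z_0=e^{-\gamma}$, the matrix in the denominator equals $c_\gamma M$, where $c_\gamma=4z_0/(\overline w-\underline w)$. Define $S_j(M)=c_\gamma^q\sum_{i\le j}c_i(W)z_0^i$.

The eigenvalues of $W$ have the form $\cos\vartheta$. The determinant is therefore a product of $2q$ factors $1-\zeta z$ with $|\zeta|=1$. Hence

$$
|c_i(W)|\le\binom{i+2q-1}{2q-1}\le(i+1)^{2q-1}.
$$

Summing the tail of the series proves the first bound.

For $|z|\le z_1=e^{-\gamma/2}$, the matrix $(1+z^2)I-2zW$ is normal, with least singular value at least $(1-z_1)^2$. A sufficiently small complex perturbation $W'$ of $W$ preserves half of this bound. Cauchy's estimate then gives $|c_i(W')|\le Cz_1^{-i}$. Since $\sum_i(z_0/z_1)^i<\infty$, the second bound follows. □

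**Lemma A.2 (Unbiased polynomial estimation).** *Let $Z_1,\dots,Z_N$ be i.i.d. vectors with mean $\mu$ and $\mathbb E\|Z_1-\mu\|^2\le\sigma^2$. Let $F$ be a polynomial of degree at most $s\le N$, bounded by $K$ on the complex ball of radius $c$ about $\mu$. Its unbiased U-statistic satisfies*

$$
\operatorname{Var}\widehat F\le K^2\sum_{i=1}^s\Big(\frac{e^2\sigma^2i}{c^2N}\Big)^i.
$$

*Proof.* Write $(N)_i=N!/(N-i)!$. The U-statistic is

$$
\widehat F=\sum_{i=0}^s\frac1{i!\,(N)_i}\sum_{t_1,\dots,t_i\ \mathrm{distinct}}\nabla^iF(z)[Z_{t_1}-z,\dots,Z_{t_i}-z].
$$

This does not depend on $z$, because its derivative in $z$ telescopes. Take $z=\mu$. The terms with $i\ge1$ are then centered and mutually orthogonal. The $i$th has variance

$$
\frac{\mathbb E\{\nabla^iF(\mu)[Z_1-\mu,\dots,Z_i-\mu]^2\}}{i!\,(N)_i}.
$$

For unit vectors $y_1,\dots,y_i$, apply Cauchy's estimate to $F(\mu+\sum_mz_my_m)$ on the polydisc $|z_m|\le c/i$. It gives $|\nabla^iF(\mu)[y_1,\dots,y_i]|\le K(i/c)^i$. The bounds $i!\ge(i/e)^i$ and $(N)_i\ge(N/e)^i$ finish the proof. □

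**Lemma A.3 (Pilot fit).** *Let $\phi^\top\beta^\circ=u-e$ be the affine Taylor polynomial of $u$ at zero. Then $\mathbb E\|\widehat\beta\|^2\le C$ and $\|\mathbb E\widehat\beta-\beta^\circ\|\le C\epsilon(1)$.*

*Proof.* Let $\sigma_1,\sigma_2,\sigma_3$ be the least singular values of the three blocks. If $\sigma_1\le s$, some row of the first block lies within $s\sqrt{d+1}$ of the span of the others.

For every unit vector $y$, we have $\mathbb P\{|y^\top\phi(U)|\le s\}\le Cs$. Indeed, either the slope part of $y$ is so small that $|y^\top\phi|\ge1/2$ on $B_1$, or the event is a slab of width $O(s)$. Conditioning on the other rows gives $\mathbb P(\sigma_1\le s)\le Cs$. By independence,

$$
\mathbb E(\sigma_1\vee\sigma_2\vee\sigma_3)^{-2}\le C,\qquad \mathbb E(\sigma_1\vee\sigma_2)^{-1}\le C.
$$

The first inequality and Assumption 2.1(a) bound $\mathbb E\|\widehat\beta\|^2$.

Given the treatments, the mean of $\widehat\beta-\beta^\circ$ has norm at most $\sum_t|e(U_t)|/(\sigma_1\vee\sigma_2\vee\sigma_3)$, where $t$ runs over the three blocks. In each term, bound the denominator below using the two blocks that do not contain $t$. These are independent of $U_t$, and $\mathbb E|e(U_t)|\le C\epsilon(1)$. □

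### A.2 Bias and variance

*Proof of Proposition 3.1.* The fit $L_h$ reproduces affine functions. Hence

$$
\sup_{B_h}|L_h-(u-e)|\le C\epsilon(h),\qquad \sup_{B_h}|L_h|\le C. \tag{A.4}
$$

Put $\varrho_\ell=1-S_{j_\ell}(M_\ell)\det M_\ell$. By (2.3) and (2.4),

$$
F_0=L_1+\varrho_0(\phi^\top\widehat\beta-L_1),\qquad F_\ell=(1-\varrho_\ell)(L_{h_\ell}-L_{h_{\ell-1}})\quad(\ell\ge1). \tag{A.5}
$$

*Bias.* Combining (A.3)–(A.5) with Lemmas A.1 and A.3, the left side of (3.1) is at most

$$
Crh^2+Cr\sum_{\ell=0}^Jh_\ell^2(j_\ell+1)^Ce^{-\gamma j_\ell}. \tag{A.6}
$$

At a level where the cap in (2.6) is inactive,

$$
h_\ell^2e^{-\gamma j_\ell}\le\frac{T^{-2/d}e^{-D}}{1\vee\lambda_\ell}.
$$

At every level, $j_\ell+1\le C\{1+D+\log(1\vee\lambda_\ell)\}$. The $\lambda_\ell$ form a geometric sequence, and at most $C(1+D)$ of them are below one. The uncapped levels therefore contribute at most $CT^{-2/d}(1+D)^Ce^{-D}$ to the sum in (A.6).

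If the cap is active at some level, then $T\le C(1+D+\log T)$, and so $T\le C(1+D)$. There are then at most $C(1+D)$ levels. Each capped level contributes at most $CT^Ce^{-\gamma T}$. Since $D\le\gamma T$, this is at most $CT^{-2/d}(1+D)^Ce^{-D}$. This proves (3.1).

*Variance.* Fix $v\in B_h$. By Lemma A.1, each $F_\ell(v)$ with $\ell\ge1$ is bounded by $C$ on a complex ball of fixed radius about the true moments. The same holds for $F_0(v)$, with bound $C(1+\|\widehat\beta\|)$.

Lemma A.1 also gives $|\varrho_\ell|\le Ce^{-\gamma j_\ell/2}$. Thus $\varrho_0^2\le C/T$, whether or not $j_0$ is capped. By (A.5), this bounds the variance contributed by the pilot. Lemmas A.2 and A.3 and (2.2) now give

$$
\operatorname{Var}\widehat F_\ell(v)\le C\sum_{i=1}^{j_\ell+2(d+1)}(Ci/\lambda_\ell)^i,\qquad 0\le\ell\le J. \tag{A.7}
$$

Choose $C_*\ge1$ so large that $\lambda_\ell\ge C_*(1+D)$ implies $Ci/\lambda_\ell\le1/2$ throughout this sum. At such levels the variance is at most $C/\lambda_\ell$. Their standard deviations sum to at most $C(1\vee Th^d)^{-1/2}$.

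There are at most $C(1+D)$ other levels, each of degree at most $C(1+D)$. At each of them, (A.7) is at most

$$
e^{C(1+D)\log(2+D)}\,(1\wedge\lambda_\ell)^{-j_\ell-2(d+1)}.
$$

If $\lambda_\ell=e^{-t}<1$, then $t\le dD/2+d\log2$, and

$$
t\{j_\ell+2(d+1)\}\le\frac t\gamma\Big(D-\frac{2t}d\Big)_++Ct\le\frac{dD^2}{8\gamma}+C(1+D).
$$

Adding standard deviations proves (3.2).

*The case $D=0$.* There are boundedly many levels of the second kind, and each has $2^{-d}\le\lambda_\ell\le C_*$. Hence $\operatorname{Var}\widehat L(v)\le C/(Th^d)\le C$.

Moreover, $\sum_\ell|\varrho_\ell|\le C$. Uncapped levels satisfy $|\varrho_\ell|\le C(1\vee\lambda_\ell)^{-1/2}$, and an active cap forces the number of levels to be bounded. By (A.4), (A.5) and Lemma A.3, $|\mathbb E\widehat L(v)|\le C$. □

### A.3 Minimax upper bounds

*Proof of Theorem 3.2: upper bounds.* Suppose $Q\le1$, and put $h'=1\wedge h_*$. By (A.1), $Th'^d\ge1$. Take $D=0$ and a dyadic $h\in(h'/2,h']$. Proposition 3.1 and independence across contexts give

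$$
\mathbb E(\widehat V-V_P)^2\le C\{r^2h'^4+(nh'^d)^{-1}\}\le C\mathfrak R.
$$

Suppose $Q\ge1$. Take $D=\{\Lambda-C_1\log(2+\Lambda)\}_+$, and choose a dyadic $h\in(h'/2,h']$ with $h'=T^{-1/d}e^{-D/2}$. If $D>0$, then

$$
\log Q\ge\frac{d\Lambda^2}{8\gamma}\ge\frac{dD^2}{8\gamma}+\frac{dC_1}{4\gamma}D\log(2+D).
$$

For a sufficiently large constant $C_1$, the right side of (3.2) is therefore at most $CQe^{-2D}$. This also holds if $D=0$. Since $Q/k=r^2T^{-4/d}$,

$$
\mathbb E(\widehat V-V_P)^2\le Cr^2T^{-4/d}(1+D)^Ce^{-2D}.
$$

The inequality $e^{-D}\le(2+\Lambda)^{C_1}e^{-\Lambda}$ completes the proof. □

*Proof of Theorem 3.4: upper bound.* If $Q\le1$, apply Theorem 3.2(a) with density bounds $[1/2,3/2]$. Suppose $Q>1$, and define

$$
\kappa=(1\vee\xi)^{d/(4d+8)},\qquad h=\tfrac12\kappa h_*,\qquad H=\tfrac12T^{-1/d}\kappa^{-(d+4)/d}. \tag{A.8}
$$

By (A.1), $h^2/H^2=\delta\vee Q^{-2/(d+4)}$. Thus $h\le H$ and $\delta H^2\le h^2$.

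Split each context into a group of size $T_1=\lceil T/2\rceil$ and two groups of size at least $T/5$. Apply Proposition 3.1 to the first group, with bounds $[1/2,3/2]$, $D=0$, and a dyadic bandwidth in $(T_1^{-1/d}/2,T_1^{-1/d}]$. On $B_H$, the resulting fit has averaged bias at most $CrT^{-2/d}$ and second moment at most $C$.

Given an affine fit $\widehat L$, a fresh group of $N$ observations, and a bandwidth $s$, define the update

$$
\widehat L^+(v)=\widehat L(v)+\phi_s(v)^\top\frac1N\sum_t\frac{\mathbf 1\{U_t\in B_s\}\phi_s(U_t)}{|B_s|\bar f(U_t)}\{\widetilde Y_t-\widehat L(U_t)\}.
$$

This is a local-linear version of the realized-action correction in NSXZ. Let $\Pi_s$ be the unweighted $L^2(B_s)$ projection onto affine functions. Then

$$
\mathbb E(\widehat L^+\mid\widehat L)=\Pi_su+\Pi_s\{(u-\widehat L)(w-1)\}.
$$

By (A.3), an averaged bias bound $b$ on $B_s$ becomes $C(rs^2+\delta b)$. The conditional variance on $B_s$ is at most $C(1+\mathcal A_s\widehat L^2)/(Ts^d)$. Hence, when $Ts^d\le1$, a second-moment bound $K\ge1$ becomes $CK/(Ts^d)$.

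Update first with $s=H$ and then with $s=h$. Use the final fit in (2.5). Its mean-squared error is at most

$$
C\Big\{r^2(h^2+\delta H^2+\delta^2T^{-2/d})^2+\frac1{k\,(TH^d)(Th^d)}\Big\}.
$$

By (A.2) and (A.8), this is at most $C\mathfrak R(\kappa^4+\delta^2\xi^2)$. □

### A.4 Minimax lower bounds

Throughout this section, $\widetilde Y\in\{-1,1\}$ has conditional mean $u$, so Assumption 2.1(a) holds. Fix $\varphi\in C_c^\infty((-1,1)^d)$ with $0\le\varphi\le1$ and $\varphi(0)=1$. The constant $c_1>0$ will be chosen sufficiently small.

Write

$$
\mathsf{LC}(P,P')=\int\frac{(dP-dP')^2}{dP+dP'}.
$$

This divergence lies between the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ and twice that quantity. The squared Hellinger distance is subadditive over products. Consequently, for $i$ independent observations with a common treatment law and regressions $\pm u$,

$$
\mathsf{LC}\le4i\,\mathbb E u(U)^2. \tag{A.9}
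$$

We use the following form of the method of two fuzzy hypotheses (Tsybakov, 2009).

**Lemma A.4 (Testing reduction).** *For each context, consider two priors on pairs $(w,u)$ such that $w\bar f_x$ is a density, $\underline w\le w\le\overline w$, $|u|\le1$ and $\|\nabla^2u\|_{\rm op}\le r$. Let $\bar P_\pm$ be the resulting mixture laws of its $T$ observations. Suppose that, in every context,*

$$
\mathbb E_\pm u(0)=\pm\eta,\qquad \operatorname{Var}_\pm u(0)\le\frac{k\eta^2}{32},\qquad \mathsf{LC}(\bar P_+,\bar P_-)\le\frac1{16k}.
$$

*Then $\mathfrak M\ge\eta^2/16$.*

*Proof.* Draw the contexts independently from their priors. The two laws of the full sample have total variation distance at most $1/4$. The test based on the sign of any estimator therefore has error probabilities summing to at least $3/4$.

By Chebyshev's inequality, the target lies within $\eta/2$ of its mean with probability at least $7/8$ under each prior. Under one of the priors, the estimation error is thus at least $\eta/2$ with probability at least $1/4$. □

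*The baseline bound.* Take $w=1$ and $u=\pm c_1n^{-1/2}$. When $nr^2\ge1$, also consider $u=\pm c_1rh_*^2\varphi(\cdot/h_*)$. Equation (A.9) and Lemma A.4 give

$$
\mathfrak M\ge c\,\mathfrak R, \tag{A.10}
$$

with a constant independent of $\underline w,\overline w$. This is the two-point argument used by NSXZ.

*Proof of Theorem 3.2: lower bounds.* Part (a) is (A.10). By (A.2), the same bound proves part (b) for $1\le Q\le Q_0$, where $Q_0$ is any fixed constant. Assume $Q>Q_0$, with $Q_0$ large, and write $\Lambda_0=\sqrt{(8\gamma/d)\log Q}$.

*Step 1: a signed measure.* For $j\ge1$, let $p_0,\dots,p_j$ be the extremal points of the degree-$j$ Chebyshev polynomial on $[\underline w,\overline w]$. Let $l_0,\dots,l_j$ be their Lagrange basis polynomials.

Since zero lies outside this interval, the numbers $l_m(0)$ alternate in sign. Interpolating the Chebyshev polynomial at zero gives $\sum_m|l_m(0)|=\cosh(\gamma j)$. Let $\nu$ place mass $l_m(0)/\cosh(\gamma j)$ at $p_m$. Then $|\nu|$ is a probability measure, and

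$$
\int d\nu=\frac1{\cosh(\gamma j)}\ge e^{-\gamma j},\qquad \int p^i\,d\nu(p)=0\quad(1\le i\le j). \tag{A.11}
$$

*Step 2: the priors.* Fix $h\le\bar h$, and put $\pi=\int_{B_h}\bar f_x$ and $\tau=c_1rh^2$. Draw $p$ from $|\nu|$ and set

$$
w=\begin{cases}p&\text{on }B_h,\\ (1-p\pi)/(1-\pi)&\text{elsewhere,}\end{cases}
\qquad u=\pm\operatorname{sign}(\nu\{p\})\,\tau\varphi(\cdot/h).
$$

Because $\underline w<1<\overline w$, a sufficiently small constant $\bar h$ makes $w$ admissible. A small $c_1$ makes both $u$ and $uw$ satisfy the Hessian bound. By (A.11),

$$
\eta\ge\tau e^{-\gamma j},\qquad \operatorname{Var}_\pm u(0)\le\tau^2\le e^{2\gamma j}\eta^2. \tag{A.12}
$$

*Step 3: the divergence.* A specified set of $i$ observations is exactly the set falling in $B_h$ with probability $g_i(p)=(p\pi)^i(1-p\pi)^{T-i}$. Given this set, the treatment law does not depend on $p$.

Let $R_\pm$ be the conditional laws of the data given this set, under the regressions $\pm\tau\varphi(\cdot/h)$. On this event,

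$$
\bar P_+-\bar P_-=\Big(\int g_i\,d\nu\Big)(R_+-R_-),\qquad
\bar P_++\bar P_-=\Big(\int g_i\,d|\nu|\Big)(R_++R_-).
$$

By (A.9), $\mathsf{LC}(R_+,R_-)\le4i\tau^2$. Since $|\int g_i\,d\nu|\le\int g_i\,d|\nu|$,

$$
\mathsf{LC}(\bar P_+,\bar P_-)\le4\tau^2\sum_{i=1}^Ti\binom Ti\Big|\int g_i\,d\nu\Big|.
$$

Now expand

$$
\binom Tig_i(p)=\sum_{m=i}^T(-1)^{m-i}\binom Tm\binom mi(p\pi)^m.
$$

For $i\ge1$, (A.11) removes every term with $m\le j$. Using $\sum_ii\binom mi=m2^{m-1}$, we obtain

$$
\mathsf{LC}(\bar P_+,\bar P_-)\le4\tau^2\sum_{m=j+1}^T\binom Tm m2^{m-1}(\overline w\pi)^m. \tag{A.13}
$$

This is zero if $j\ge T$. It is at most $4e^2\tau^2(\overline wT\pi)^{j+1}$ if $\overline wT\pi\le1$.

*Step 4: the choice of $j$ and $h$.* If $\gamma T\le\Lambda_0$, take $j=T$ and $h=\bar h$. The mixture laws coincide, and $\eta\ge cre^{-\gamma T}\ge crT^{-2/d}e^{-\Lambda}$.

Otherwise, take

$$
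j=\Big\lceil\frac{\Lambda_0}{2\gamma}\Big\rceil,\qquad t=\frac{\log Q}j,\qquad h=c_2(e^{-t}/T)^{1/d}.
$$

Choose $c_2\le\bar h$ so that $\overline wT\pi\le e^{-t}$. By (A.13),

$$
k\,\mathsf{LC}(\bar P_+,\bar P_-)\le Cc_1^2Qe^{-tj}=Cc_1^2\le1/16.
$$

Also $2t/d\le\Lambda_0/2$ and $\gamma j\le\Lambda_0/2+\gamma$. Hence

$$
\eta\ge crT^{-2/d}e^{-2t/d-\gamma j}\ge crT^{-2/d}e^{-\Lambda}.
$$

In both cases, $e^{2\gamma j}\le e^{2\gamma+2\Lambda_0}\le Q/32\le k/32$ once $Q_0$ is large. By (A.12), Lemma A.4 applies and proves (3.3). □

*Proof of Corollary 3.3.* By (A.1), $k\mathfrak R$ is bounded exactly when $Q$ is bounded. For bounded $Q$, Theorem 3.2 and (A.2) give $\mathfrak M=O(\mathfrak R)$. For $Q\ge1$, they also give

$$
\mathfrak M/\mathfrak R\ge cQ^{4/(d+4)}\exp\{-2\sqrt{(8\gamma/d)\log Q}\},
$$

which diverges with $Q$. □

*Proof of Theorem 3.4: lower bound.* By (A.10), we may assume that $\xi$ exceeds a large constant. Then $Q>1$. Use $\kappa,h,H$ from (A.8), for which $h^2=\delta H^2$.

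Put

$$
\psi(v)=\varphi(4v/h)-c_x\varphi\{4v/h-(2,0,\dots,0)^\top\},
$$

where $c_x\in[f_-/f_+,f_+/f_-]$ is chosen so that $\int\psi\bar f_x=0$. The two bumps have disjoint supports in $B_h$, and $\psi(0)=1$.

Let $\delta'=\delta f_-/f_+$ and $\tau=c_1rH^2$. Draw $\varsigma\in\{0,1,-1\}$ with probabilities $1/2,1/4,1/4$, and set

$$
w=1+\varsigma\delta'\psi,\qquad u=\mp\frac{\varsigma\tau\varphi(\cdot/H)}w.
$$

Then $|w-1|\le\delta$. For small $c_1$, we have $|u|\le1$ and

$$
\|\nabla^2u\|_{\rm op}\le C\tau\{H^{-2}+\delta(hH)^{-1}+\delta h^{-2}\}\le r.
$$

The same Hessian bound holds for $uw$. Moreover,

$$
\mathbb E_\pm u(0)=\pm\eta,\qquad \eta=\frac{\tau\delta'}{2(1-\delta'^2)}\asymp rh^2,\qquad \operatorname{Var}_\pm u(0)\le4\tau^2.
$$

Since $k\delta^2\ge Q\delta^2\ge\xi^2$, the variance condition in Lemma A.4 holds.

Let $P_0$ be the law with $w=1$ and $u=0$. The likelihood ratio of one observation relative to $P_0$ is

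$$
1+\varsigma(\alpha\mp\beta),\qquad \alpha=\delta'\psi(U),\qquad \beta=\tau\widetilde Y\varphi(U/H).
$$

Under $P_0$, the variables $\alpha$ and $\beta$ are centered and orthogonal. Their variances satisfy $v_1\le C\delta^2h^d$ and $v_2\le C\tau^2H^d$. In particular, $Tv_1$ and $Tv_2$ are bounded.

The mixture likelihood ratios $\mathcal L_\pm$ are at least $1/2$, because $\varsigma=0$ with probability $1/2$. For an independent copy $\varsigma'$ of $\varsigma$,

$$
\mathbb E_0\mathcal L_\pm^2=\mathbb E\{1+\varsigma\varsigma'(v_1+v_2)\}^T,\qquad
\mathbb E_0\mathcal L_+\mathcal L_-=\mathbb E\{1+\varsigma\varsigma'(v_1-v_2)\}^T.
$$

It follows that

$$
\begin{aligned}
\mathsf{LC}(\bar P_+,\bar P_-)
&\le\mathbb E_0(\mathcal L_+-\mathcal L_-)^2\\
&=\frac12\sum_{m\ \mathrm{even}}\binom Tm\{(v_1+v_2)^m-(v_1-v_2)^m\}\\
&\le(e^{Tv_1}-1)(e^{Tv_2}-1)\le CT^2v_1v_2.
\end{aligned}
$$

The third line uses that only monomials with odd powers of both $v_1$ and $v_2$ survive. By (A.8),

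$$
k\,\mathsf{LC}(\bar P_+,\bar P_-)\le Cc_1^2(nr^2h^{d+4})(TH^d)\le Cc_1^2.
$$

For small $c_1$, Lemma A.4 gives $\mathfrak M\ge cr^2h^4\ge c\kappa^4\mathfrak R$. This completes the proof of (3.4).

For part (a), (A.2) shows that $\xi=\delta rT^{-2/d}/\sqrt{\mathfrak R}$ when $nr^2\ge1$. Otherwise both quantities are at most $1/2$.

For part (b), we have $\xi\ge1$ and

$$
\frac{\delta^2\xi^2}{\xi^{d/(d+2)}}=(\delta^{3d+8}Q^2)^{1/(d+2)}\le1.
$$

Thus $\mathfrak M\asymp\mathfrak R\,\xi^{d/(d+2)}$, which is the stated rate. □

### A.5 Independent sampling

*Proof of Corollary 4.1.* Put $T_-=\lfloor n/(2k)\rfloor$ and $T_+=\lceil2n/k\rceil$. By Chernoff's inequality, all context counts lie in $[T_-,T_+]$ with probability at least $1-n^{-2}$.

On this event, the independent sample contains a balanced sample with $T_-$ observations per context. Conversely, it can be simulated from a balanced sample with $T_+$ observations per context, because the law of the counts is known. Estimators may be clipped to $[-1,1]$. Writing $\mathfrak M_T$ for the balanced risk, we obtain

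$$
\mathfrak M_{T_+}-4n^{-2}\le\mathfrak M_{\rm iid}\le\mathfrak M_{T_-}+4n^{-2}.
$$

By (A.10), the terms $4n^{-2}$ are negligible.

For large $n$, we have $T_-\ge10(d+1)$. The minimum defining $\Lambda$ is attained by its second argument, since $T_-\ge c\log n$ and $Q\le n$. Changing $T$ by a bounded factor therefore changes $\Lambda$ by $O(1)$, and changes $Q$, $\xi$ and $\mathfrak R$ by bounded factors. The two parts of Theorem 3.2 agree up to constants when $Q\asymp1$. All the stated bounds thus carry over. □
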